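# Fading memory and realizations on Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Realizations of linear fading memory functionals by state equations on Hilbert spaces are studied for bounded inputs. It is proved that a realization with a diagonal state operator exists if and only if the functional has fading memory with respect to a weighted $\ell^2$-norm. The functionals with a non-expansive realization are characterized by a condition on their Hankel operator. They form a strictly larger class, which is enlarged neither by polynomially bounded operators nor by nonlinear non-expansive state maps with Lipschitz response and readout. Power-bounded operators are shown to realize strictly more, but still not every linear fading memory functional, and the transient growth needed to realize all of them is determined. For functionals with memory $N$, the worst-case loss in conditioning caused by diagonal rather than non-expansive state operators is shown to be exactly of order $\sqrt{\log N}$, regardless of the state dimension.

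**Key words:** convolution theorem, diagonal state-space model, echo state property, fading memory property, Hankel operator, power-bounded operator, realization theory.

## I. Introduction

A causal and time-invariant system has fading memory if inputs from long ago have little effect on its present output. For linear systems with bounded inputs, Boyd and Chua [5] proved that this amounts to being a convolution with a summable impulse response. Ortega and Rossmannek [17] extended this ***convolution theorem*** to all weighted $\ell^p$-norms. They also discussed linear state equations and recalled from [10] that every linear fading memory functional is the output of such an equation. More recently, stable realizations on locally convex spaces and on Banach spaces have been characterized by input forgetting properties [7].

In these results, the state space is tailored to the functional. Kernel methods, quadratic Lyapunov functions, and spectral norm constraints, on the other hand, all require the state to live in a Hilbert space. This raises a question that seems not to have been asked: *which linear fading memory functionals are computed by a stable state equation on a Hilbert space?* We show that not all of them are, and that the answer depends on the meaning of stability. *A realization theorem that characterizes the diagonal and the non-expansive case is the main contribution of this work.*

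The question has a finite-dimensional counterpart in sequence modeling, where state matrices are commonly taken to be diagonal [11]. Density arguments cannot detect what is lost by this choice, since damped cycles, which are unitarily diagonalizable, are already universal [15]. The loss appears in the size of the states and of the readout. Parameter sizes have been used in [20] to separate real from complex diagonal matrices, and an advantage of non-normal networks in terms of Fisher information has been found in [9]. We determine the exact order of the loss of complex diagonal operators against non-expansive ones.

Classical realization theory does not settle the question. The shift realization on the Hardy space [1] is non-expansive, but it need not map bounded inputs to bounded states. Absolutely convergent sums of modes correspond to nuclear Hankel operators and to the Besov space $B^1_{1,1}$ [18], which is smaller than the diagonal class found here. The closest earlier work is that of Jacob, Partington, Pott, Rydhe, and Schwenninger [13]. They decide when a *given* diagonal semigroup maps bounded inputs to bounded states, and we borrow their idea of testing each spectral band on its own time window. Here, it is the functional that is given, and the state operator need not be normal.

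There is also a connection to operator theory. Foguel [8] constructed a power-bounded operator that is not similar to a contraction, and Lebow [14] showed that it is not polynomially bounded. Pisier [19] constructed a polynomially bounded operator that is not similar to a contraction. Such examples leave open whether an unrelated contraction can produce the same outputs. We find that the first phenomenon is visible in the input/output map and the second is not.

Section II introduces the notions of realization. Section III contains the main results, Theorems 6 and 7, and the examples that separate the classes. Section IV treats nonlinear state equations. All proofs are given in the appendices.

## II. Notions of realization

Scalars are complex unless stated otherwise, and inner products are linear in the first argument. Let $\ell^\infty$ be the space of bounded inputs $\underline z=(z_t)_{t\le0}$. Coefficients and weights are indexed by the lag $n=-t\ge0$. On such sequences, $e_n$ denotes the unit vectors, $S$ the forward shift $e_n\mapsto e_{n+1}$, and $B$ the backward shift $(Bx)_n=x_{n+1}$. The same symbols denote the truncated shifts on $\mathbb C^L$, whose coordinates are $0,\dots,L-1$. The relations $\lesssim$, $\gtrsim$, and $\asymp$ hold up to absolute constants.

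By the convolution theorem [5, 17], a linear functional $H\colon\ell^\infty\to\mathbb C$ has the $\infty$-weighted fading memory property (FMP) if and only if
$$H(\underline z)=\sum_{n\ge0}\kappa_nz_{-n}\qquad\text{with }\|\kappa\|_1<\infty .$$
We call such an $H$ a ***linear fading memory functional***, and $\kappa$ always denotes its coefficients. A ***weighting sequence*** is a non-increasing null sequence $w$ in $(0,1]$. In [17], the norm $\|\underline z\|_{w,2}=(\sum_nw_n|z_{-n}|^2)^{1/2}$ is used on square-summable inputs. It is finite on all bounded inputs exactly when $w$ is summable, which leads to the following notion in the spirit of Coleman and Noll [6].

**Definition 1.** A functional on $\ell^\infty$ has the ***2-weighted FMP*** if it is continuous with respect to $\|\cdot\|_{w,2}$ for some summable weighting sequence $w$.

A ***system*** $\Sigma=(\mathcal X,A,b,c)$ consists of a Hilbert space $\mathcal X$, a bounded operator $A$ on $\mathcal X$, and vectors $b,c\in\mathcal X$. Its state equation is
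$$x_t=Ax_{t-1}+z_tb,\qquad t\le0, \tag{1}$$
and its ***impulse response*** is $(\langle A^nb,c\rangle)_{n\ge0}$. For finitely supported $u$, write $\Phi u=\sum_nu_nA^nb$.

**Definition 2.** The system $\Sigma$ has the ***echo state property (ESP)*** if (1) has exactly one bounded solution for each $\underline z\in\ell^\infty$. It is a ***realization*** of $H$ if, in addition, this solution satisfies $H(\underline z)=\langle x_0,c\rangle$. The ***gain*** and the ***cost*** of a system are
$$g=\sup\{\|\Phi u\|:\|u\|_\infty\le1\},\qquad \operatorname{cost}(\Sigma)=g\,\|c\| .$$

The cost is invariant under rescaling of the state, and it measures conditioning. Inputs bounded by one produce states in a ball of radius $g$. A state error of relative size $\eta$ in that ball changes the output by up to $\eta\operatorname{cost}(\Sigma)$.

It was observed in [17] that the ESP forces fading memory in finite dimensions. The same is true on Hilbert spaces.

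**Lemma 3.** *A system has the ESP if and only if it has finite gain and zero is the only bounded solution for the zero input. In this case, it realizes the linear fading memory functional whose coefficients $\kappa$ are its impulse response, and $\|\kappa\|_1\le\operatorname{cost}(\Sigma)$.*

**Definition 4.** A system is

- ***diagonal*** if $A$ has an orthonormal basis of eigenvectors with eigenvalues in the open unit disc;
- ***normal*** if $A^*A=AA^*$;
- ***non-expansive*** if $\|A\|\le1$;
- ***polynomially bounded*** if $\|\varphi(A)\|\le C\|\varphi\|_{\mathbb T}$ for some $C$ and all polynomials $\varphi$, where $\|\varphi\|_{\mathbb T}=\max_{|\zeta|=1}|\varphi(\zeta)|$;
- ***power-bounded*** if $\sup_n\|A^n\|<\infty$.

Let $\mathsf c_{\rm diag}(H)$ be the infimum of the costs of the diagonal realizations of $H$. For $M\ge1$, let $\mathsf c_M(H)$ be the infimum over the realizations with $\sup_n\|A^n\|\le M$. An empty infimum is $\infty$.

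**Remark 5.** Diagonal systems are normal. By von Neumann's inequality,
$$\text{diagonal}\ \Rightarrow\ \text{non-expansive}\ \Rightarrow\ \text{polynomially bounded}\ \Rightarrow\ \text{power-bounded}.$$
Complex scalars are only a convenience. Complexifying a real system at most doubles its cost. Conversely, a complex system with real impulse response is a real system with readout $\operatorname{Re}\langle\cdot,c\rangle$, in which diagonal entries become $2\times2$ blocks.

## III. Realizations of linear fading memory functionals

### III-A. Main result

Consider the dyadic blocks $I_k=\{n:2^k\le n+1<2^{k+1}\}$, $k\ge0$, and set $\beta_k=2^{k/2}\|\kappa1_{I_k}\|_2$. The ***Hankel operator*** of $\kappa$ maps a polynomial $\varphi=\sum_i\varphi_i\zeta^i$ to the sequence $(\Gamma\varphi)_j=\sum_i\kappa_{i+j}\varphi_i$, $j\ge0$. We use the three norms
$$\|\kappa\|_{\mathcal B}=\sum_{k\ge0}\beta_k,\qquad \|\kappa\|_{\mathcal K}=\sup_{\|\varphi\|_{\mathbb T}\le1}\|\Gamma\varphi\|_1,\qquad \|\kappa\|_{\mathcal D}=\Big(\sum_{n\ge0}(n+1)|\kappa_n|^2\Big)^{1/2}.$$
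The first is the norm of the transfer function in the Besov space $B^{1/2}_{2,1}$, known from Bernstein's criterion for absolutely convergent Fourier series. The second asks that co-analytic Toeplitz operators keep the coefficients summable, in the manner of Havin's $K$-property [12]. The third is the Dirichlet norm, and it satisfies $\|\kappa\|_{\mathcal D}^2\asymp\sum_k\beta_k^2$.

**Theorem 6 (Realization Theorem).** *Consider a linear fading memory functional $H$.*

*(i) $H$ has a normal realization if and only if it has a diagonal realization if and only if it has the 2-weighted FMP if and only if $\|\kappa\|_{\mathcal B}<\infty$. Furthermore, $\mathsf c_{\rm diag}(H)\asymp\|\kappa\|_{\mathcal B}$.*

*(ii) $H$ has a polynomially bounded realization if and only if it has a non-expansive realization if and only if $\|\kappa\|_{\mathcal K}<\infty$. Furthermore, $\mathsf c_1(H)\asymp\|\kappa\|_{\mathcal K}$.*

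*(iii) If $H$ has a power-bounded realization, then $\|\kappa\|_{\mathcal D}<\infty$. Furthermore, $\|\kappa\|_{\mathcal D}\lesssim M\,\mathsf c_M(H)$ for all $M\ge1$.*

*(iv) Every such $H$ has a realization. Some have no power-bounded realization, some have a power-bounded but no non-expansive realization, and some have a non-expansive but no diagonal realization.*

We say that $H$ has ***memory*** $N$ if $\kappa_n=0$ for all $n>N$. Such a functional has realizations of all types, and the differences appear in their costs.

**Theorem 7.** *Let $N\ge16$ and $M\ge1$.*

*(i) Every $H$ with memory $N$ satisfies $\mathsf c_1(H)\le\mathsf c_{\rm diag}(H)\lesssim M\sqrt{\log N}\ \mathsf c_M(H)$.*

*(ii) Some $H\neq0$ with memory $N$ satisfies $\mathsf c_{\rm diag}(H)\gtrsim\sqrt{\log N}\ \mathsf c_1(H)$.*

*(iii) Some $H\neq0$ with memory $N$ satisfies $\mathsf c_1(H)\gtrsim\sqrt{\log N/\log\log N}\ \mathsf c_3(H)$.*

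Since bounded powers do not suffice to realize every linear fading memory functional, we also determine how much growth does.

**Proposition 8.** *Let $(M_n)_{n\ge0}$ be non-decreasing with $M_0=1$ and $M_{m+n}\le M_mM_n$. Then every linear fading memory functional has a realization with $\|A^n\|=O(M_n)$ if and only if $\sum_nM_n^{-2}<\infty$.*

In particular, growth of order $n^\alpha$ suffices exactly when $\alpha>1/2$.

### III-B. Discussion and examples

#### 1) The role of the inner product

None of these obstructions exists on Banach spaces. Given $\kappa\in\ell^1$, take a weighting sequence with $\sum_n|\kappa_n|/w_n<\infty$. Consider the sequences $x$ with $w_nx_n\to0$, normed by $\sup_nw_n|x_n|$. On this space, the delay line $A=S$, $b=e_0$ is non-expansive, has the ESP, and computes $H$ through a continuous readout.

The obstructions are not caused by the uniqueness requirement in the ESP either, because our lower bounds use only that the gain is finite. In particular, Theorem 6.(iii) applies to linear systems on Hilbert spaces that are stable for bounded inputs in the sense of [7]. By the uniform boundedness principle, those are power-bounded and have finite gain.

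#### 2) Sparse echoes

One family of examples separates the classes of stable realizations. Let $r_1,r_2,\dots$ be a finite or infinite sequence in $\{1,2,4,8,\dots\}$, and set $d_1=1$ and $d_{k+1}=4r_kd_k$. Given a non-negative sequence $a\in\ell^2$ and signs $\epsilon_{k,m}=\pm1$, define
$$\kappa=\sum_k\kappa^k,\qquad \kappa^k=\frac{a_k}{r_k\sqrt{d_k}}\sum_{m=1}^{r_k}\epsilon_{k,m}\,e_{md_k}. \tag{2}$$
Thus, $\kappa^k$ consists of $r_k$ echoes with period $d_k$, and $\kappa$ is summable.

**Proposition 9.** *The functional $H$ given by (2) has the following properties.*

*(i) $\|\kappa\|_{\mathcal B}\gtrsim\|a\|_1$.*

*(ii) $\mathsf c_3(H)\lesssim\|a\|_2$.*

*(iii) If $\|\sum_m\epsilon_{k,m}\zeta^m\|_{\mathbb T}\le\sqrt{2r_k}$ for all $k$, then $\mathsf c_1(H)\lesssim\|a\|_2$.*

*(iv) If all signs are $+1$, all $r_k\ge2$, and $\sum_k1/r_k\le1$, then $\mathsf c_1(H)\gtrsim\|a\|_1$.*

The Rudin–Shapiro signs [21] satisfy the condition in (iii). With $r_k=2^k$ and $a_k=1/k$, we obtain two functionals with the same moduli $|\kappa_n|$, of which only one has a non-expansive realization. Continuity with respect to a weighted $\ell^p$-norm depends only on these moduli. Hence, in contrast to the diagonal case, no weighted FMP can characterize non-expansive realizability.

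Taking $r_k=1$ in (iii) shows that the weight $n+1$ in Theorem 6.(iii) cannot be replaced by weights $\omega_n$ with $\omega_n/n\to\infty$.

#### 3) Curse of memory

Slowly decaying coefficients such as $(1+n)^{-1-\omega}$, $\omega>0$, are the usual illustration of the curse of memory [16, 17]. They have diagonal realizations, since $\|\kappa\|_{\mathcal B}<\infty$ whenever $|\kappa|$ has a non-increasing summable majorant. Sparse coefficients cause a different difficulty, which additional dimensions do not remove. The three norms above are lower semicontinuous under pointwise convergence. Thus, if $H$ lacks the 2-weighted FMP, then the cost tends to infinity along every sequence of finite-dimensional diagonal systems whose impulse responses converge pointwise to $\kappa$.

## IV. Nonlinear state equations

One might hope to avoid the restrictions of Theorem 6 with a nonlinear state map. This is impossible as long as the state and the readout are Lipschitz continuous.

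Let $\mathcal X$ be a real Hilbert space, let $F\colon\mathcal X\times[-1,1]\to\mathcal X$, and write $(T\underline z)_t=z_{t-1}$. A ***state functional*** of $F$ is an $\mathcal X$-valued map $\Psi$ on the $[-1,1]$-valued inputs that satisfies $\Psi(\underline z)=F(\Psi(T\underline z),z_0)$.

**Proposition 10.** *Let $H$ be a linear fading memory functional with real coefficients, and let $M\ge1$. Suppose all compositions $F(\cdot,v_1)\circ\dots\circ F(\cdot,v_i)$ are $M$-Lipschitz. Suppose $H=h\circ\Psi$ on the $[-1,1]$-valued inputs, where $h\colon\mathcal X\to\mathbb R$ is $L$-Lipschitz and $\Psi$ is a state functional that is $g$-Lipschitz with respect to the supremum norm. Then $\|\kappa\|_{\mathcal D}\lesssim MgL$. If $M=1$, then $\mathsf c_1(H)\le2gL$.*

The case $M=1$ covers echo state networks of any width with a 1-Lipschitz activation and a connectivity matrix of spectral norm at most one.

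## V. Conclusion

The convolution theorem treats all summable impulse responses alike, but stable state equations on Hilbert spaces do not. On bounded inputs, the 2-weighted FMP is exactly the property of being computable by a diagonal system. Non-expansive systems compute more and gain up to a factor of order $\sqrt{\log N}$ in conditioning. Their reach depends on the signs of the coefficients and not only on their size.

Two points remain open. We have not characterized the functionals with a power-bounded realization; we only know that they lie in the Dirichlet space and strictly include those of Theorem 6.(ii). Moreover, the bounds in Theorem 7.(i) and (iii) differ by a factor $\sqrt{\log\log N}$.

## Appendix A. Technical details for Sections II and III

### General tools

Suppose $u^1,\dots,u^m$ are finitely supported, have disjoint supports, and are bounded by one. Averaging $\|\Phi(\sum_l\pm u^l)\|^2$ over all signs gives
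$$\sum_l\|\Phi u^l\|^2\le g^2. \tag{3}$$
If $g<\infty$, it follows that
$$\varepsilon_N:=\sup\{\|\Phi u\|:\|u\|_\infty\le1,\ \operatorname{supp}u\subseteq[N,\infty)\}\to0 . \tag{4}$$
Indeed, there would otherwise be arbitrarily many disjointly supported $u^l$ with $\|\Phi u^l\|$ bounded away from zero.

**Proof of Lemma 3.** Under the ESP, the solution map $\ell^\infty\to\ell^\infty(\mathcal X)$ is linear and has a closed graph, so it is bounded. For a finitely supported input, the bounded solution is $x_t=\sum_nz_{t-n}A^nb$. Thus, $g<\infty$.

Conversely, if $g<\infty$, then (4) shows that this series converges for every bounded input. It defines a solution bounded by $g\|\underline z\|_\infty$. By linearity, uniqueness for all inputs is equivalent to uniqueness for the zero input.

Finally, choosing unimodular $u_j$ appropriately gives
$$\sum_j|\langle A^jb,y\rangle|\le g\|y\|\qquad\text{for all }y\in\mathcal X . \tag{5}$$
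The case $y=c$ yields the remaining claims. ∎

**Lemma A.1.** *Consider countably many systems $\Sigma_m$ with the ESP, uniformly bounded state operators $A_m$, and summable costs. The sum of their functionals has a realization with state operator $\bigoplus_mA_m$ and cost at most $\sum_m\operatorname{cost}(\Sigma_m)$.*

**Proof.** If $\Sigma_m$ has cost zero, replace $b_m$ and $c_m$ by zero. Otherwise, rescale them by reciprocal positive factors so that the gain and $\|c_m\|$ both equal $\operatorname{cost}(\Sigma_m)^{1/2}$. For the direct sum, both $g^2$ and $\|c\|^2$ are then at most $\sum_m\operatorname{cost}(\Sigma_m)$. A bounded solution for the zero input vanishes in each component, so Lemma 3 applies. ∎

For non-expansive systems, the uniqueness of solutions can always be arranged.

**Lemma A.2.** *If $\kappa$ is the impulse response of a non-expansive system $\Sigma$ with finite gain, then $\mathsf c_1(H)\le\sqrt2\operatorname{cost}(\Sigma)$.*

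**Proof.** Replace $\mathcal X$ by the closed span of the vectors $A^nb$, and $c$ by its projection onto that span. By (4), $A^nx\to0$ for all $x\in\mathcal X$. Let $D=(I-A^*A)^{1/2}$, so that $\|DA^ix\|^2=\|A^ix\|^2-\|A^{i+1}x\|^2$. Then $Vx=(DA^ix)_{i\ge0}$ is an isometry into $\ell^2(\mathcal X)$ with $VA=BV$. For $\|u\|_\infty\le1$,
$$\sum_{i\ge N}\|(V\Phi u)_i\|^2=\|A^N\Phi u\|^2\le\varepsilon_N^2 .$$
Choose $N_1<N_2<\dots$ with $\sum_l\varepsilon_{N_l}^2\le g^2$, and set $v_i=1+\#\{l:N_l\le i\}$.

As the new state space, take the $\mathcal X$-valued sequences with $\|y\|_v^2=\sum_iv_i\|y_i\|^2<\infty$. Equip it with the state operator $B$, the input vector $Vb$, and the readout $y\mapsto\sum_i\langle y_i,(Vc)_i\rangle$. The impulse response is unchanged, the gain is at most $\sqrt2g$, and the readout has norm at most $\|c\|$. Since $v$ is non-decreasing, $B$ is non-expansive. A bounded solution for the zero input satisfies $v_{i+m}\|(y_t)_i\|^2\le\|y_{t-m}\|_v^2$ for all $m$. It vanishes because $v_{i+m}\to\infty$. ∎

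The lower bounds rest on the following form of the little Grothendieck inequality, whose standard proof we recall.

**Lemma A.3.** *Let $(x_j)$ and $(y_\alpha)$ be finite families in a Hilbert space, and let $\gamma=\sup_{|u_j|\le1}\|\sum_ju_jx_j\|$. Then*
$$\sum_j\Big(\sum_\alpha|\langle x_j,y_\alpha\rangle|^2\Big)^{1/2}\le\frac2{\sqrt\pi}\,\gamma\Big(\sum_\alpha\|y_\alpha\|^2\Big)^{1/2}.$$

**Proof.** Let $y=\sum_\alpha\xi_\alpha y_\alpha$ with independent standard complex Gaussians $\xi_\alpha$. Take expectations in $\sum_j|\langle x_j,y\rangle|\le\gamma\|y\|$, using $\mathbb E|\xi_\alpha|=\sqrt\pi/2$ and $(\mathbb E\|y\|)^2\le\sum_\alpha\|y_\alpha\|^2$. ∎

### The normal case

By the Cauchy–Schwarz inequality,
$$\|u\|_{\mathcal B}\le\sqrt{2L}\,\|u\|_2\qquad\text{if }\operatorname{supp}u\subseteq[0,L). \tag{6}$$

**Lemma A.4.** *The impulse response of a normal system with finite gain satisfies $\|\kappa\|_{\mathcal B}\lesssim\operatorname{cost}(\Sigma)$.*

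**Proof.** For $k\ge0$, let $P_k$ be the spectral projection of $A$ for the set $\{1-2^{-k}\le|\lambda|<1-2^{-k-1}\}$. Put $b_k=P_kb$ and $c_k=P_kc$. Since $A^nb\to0$, the spectral measure of $b$ is carried by the open unit disc. Hence, $\kappa$ is the pointwise sum of the sequences $\kappa^{(k)}_n=\langle A^nb_k,c_k\rangle$. We have $|\kappa^{(0)}_n|\le2^{-n}g\|c\|$, so $\|\kappa^{(0)}\|_{\mathcal B}\lesssim g\|c\|$.

For $k\ge1$, let $g_k$ be the supremum of $\|P_k\Phi u\|$ over all $u$ that are supported in $I_k$ and bounded by one. By (3), $\sum_kg_k^2\le g^2$.

Fix $k\ge1$ and let $L=2^k$. The restriction $A_k$ of $A$ to $P_k\mathcal X$ is invertible. Since $(1-1/L)^{-2L}\le16$, it satisfies
$$\|A_k^i\|\le16\,e^{-i/(2L)}\qquad\text{for all }i\ge-2L .$$
Given an integer $s\ge0$, apply Lemma A.3 to
$$x_j=A^jb_k\quad(j\in I_k),\qquad y_i=(A_k^*)^ic_k\quad\big((s-2)L<i\le sL\big).$$
Let $W_s=[sL,(s+1)L)$. For each of the $L$ indices $j$, the sums $i+j$ cover $W_s$, and $\langle x_j,y_i\rangle=\kappa^{(k)}_{i+j}$ whenever $i+j\ge0$. Therefore,
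$$L\,\|\kappa^{(k)}1_{W_s}\|_2\lesssim g_k\sqrt L\,e^{-s/2}\|c_k\| .$$
By (6),
$$\|\kappa^{(k)}\|_{\mathcal B}\lesssim\sum_s\sqrt{s+1}\,e^{-s/2}g_k\|c_k\|\lesssim g_k\|c_k\| .$$
It remains to sum over $k$ and to note that $\sum_kg_k\|c_k\|\le g\|c\|$. ∎

**Lemma A.5.** *We have $\mathsf c_{\rm diag}(H)\lesssim\|\kappa\|_{\mathcal B}$.*

**Proof.** Call a sequence $u$ supported in $[0,L)$ an atom of size $\sqrt L\|u\|_2$. The size dominates $\|u\|_1$. The sequence $\kappa$ is the sum of the atoms $\kappa1_{I_k}$, whose total size is $\sigma=\sqrt2\|\kappa\|_{\mathcal B}$. We may assume $\sigma<\infty$.

Given an atom $u$, let $\rho=4^{-1/L}$. On $\mathbb C^L$, let $A$ be $\rho$ times the cyclic forward shift, and let $b=e_0$ and $c_j=\rho^{-j}\overline{u_j}$. This system is diagonal in the Fourier basis and has the ESP. Its gain is at most $\frac43\sqrt L$, and $\|c\|\le4\|u\|_2$. Thus, its cost is at most six times the size of $u$.

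Its impulse response is $u+\sum_{s\ge1}4^{-s}S^{sL}u$. The unwanted terms are atoms, and the ratio of their total size to the size of $u$ is
$$\sum_{s\ge1}4^{-s}\sqrt{s+1}\le\sum_{s\ge1}(3/8)^s=3/5 .$$
Apply this to every atom. Then $\kappa$ is a sum of diagonal impulse responses of total cost at most $6\sigma$, plus a sum of atoms of total size at most $3\sigma/5$. Repeat the procedure with the new atoms. The remainders tend to zero in $\ell^1$, and all costs add up to at most $15\sigma$. Lemma A.1 concludes the proof. ∎

**Proof of Theorem 6.(i).** By Lemmas A.4 and A.5, it remains to show that the 2-weighted FMP is equivalent to $\|\kappa\|_{\mathcal B}<\infty$. This is a classical computation going back to Beurling [3]. The functional $H$ is continuous with respect to $\|\cdot\|_{w,2}$ if and only if $\sum_n|\kappa_n|^2/w_n<\infty$. For a summable weighting sequence $w$,
$$\|\kappa\|_{\mathcal B}^2\le\Big(\sum_k2^kw_{2^k-1}\Big)\Big(\sum_n|\kappa_n|^2/w_n\Big),$$
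and the first factor is finite by Cauchy's condensation test.

Conversely, suppose $\|\kappa\|_{\mathcal B}<\infty$. Set $w_n=\sum_{l\ge k}2^{-l}(\beta_l+2^{-l})$ for $n\in I_k$. This sequence is positive, non-increasing, and summable, and $\sum_{n\in I_k}|\kappa_n|^2/w_n\le\beta_k$. A constant multiple of it is the required weighting sequence. ∎

### The non-expansive and the power-bounded case

We use Bourgain's extension of Grothendieck's theorem [4], combined with Pietsch's domination theorem; see [23, Chapters III.F and III.I].

*There is an absolute constant $C_0$ such that for every bounded operator $Q$ from the disc algebra to $\ell^1$ there is a probability measure $\mu$ on the unit circle with $\|Q\varphi\|_1\le C_0\|Q\|\,\|\varphi\|_{L^2(\mu)}$ for all $\varphi$.*

**Proof of Theorem 6.(ii).** For any system with impulse response $\kappa$,
$$(\Gamma\varphi)_j=\langle A^jb,\varphi(A)^*c\rangle . \tag{7}$$
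If $A$ is polynomially bounded with constant $C$, then (5) gives $\|\kappa\|_{\mathcal K}\le C\operatorname{cost}(\Sigma)$. For non-expansive $A$, we may take $C=1$.

Conversely, suppose $\|\kappa\|_{\mathcal K}<\infty$. Then $\Gamma$ extends to the disc algebra. Take $\mu$ from Bourgain's theorem, and let $\mathcal P$ be the closure of the polynomials in $L^2(\mu)$. Let $\mathcal X$ be the dual Hilbert space of $\mathcal P$. Let $A$ be the transpose of multiplication by $\zeta$, which is non-expansive.

The functional $b(\varphi)=(\Gamma\varphi)_0$ belongs to $\mathcal X$, and $(A^jb)(\varphi)=(\Gamma\varphi)_j$. For $\|u\|_\infty\le1$,
$$|(\Phi u)(\varphi)|\le\|\Gamma\varphi\|_1\le C_0\|\kappa\|_{\mathcal K}\|\varphi\|_{L^2(\mu)},$$
so the gain is at most $C_0\|\kappa\|_{\mathcal K}$. The readout $x\mapsto x(1)$ has norm one and yields the impulse response $(\Gamma1)_j=\kappa_j$. Now apply Lemma A.2. ∎

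**Proof of Theorem 6.(iii).** Consider a system with impulse response $\kappa$, finite gain, and $\sup_n\|A^n\|\le M$. Take $p_1,\dots,p_K\ge0$ with $\sum_kp_k^2=1$, and set
$$y_{k,i}=p_k2^{-(k+1)/2}(A^*)^ic,\qquad1\le k\le K,\quad0\le i<2^{k+1}.$$
Then $\sum_{k,i}\|y_{k,i}\|^2\le M^2\|c\|^2$. For $j\in I_{k-1}$, the sums $i+j$ cover $I_k$, so that
$$\Big(\sum_i|\langle A^jb,y_{k,i}\rangle|^2\Big)^{1/2}\ge2^{-k-1/2}p_k\beta_k .$$
There are $2^{k-1}$ such indices $j$. Lemma A.3 therefore gives $\sum_kp_k\beta_k\lesssim Mg\|c\|$. Take the supremum over $p$ and $K$, and note that $\beta_0=|\kappa_0|\le g\|c\|$. ∎

**Proof of Proposition 8.** Suppose $\sum_nM_n^{-2}<\infty$. The sequence
$$w_n=\sum_{m\ge0}(|\kappa_m|+2^{-m})M_{|n-m|}^{-2}$$
is positive and summable, and $w_n\ge|\kappa_n|$. Since $M_{|n-m|}\le M_iM_{|n+i-m|}$, we have $w_{n+i}\le M_i^2w_n$.

On the Hilbert space with norm $(\sum_nw_n|x_n|^2)^{1/2}$, take $A=S$ and $b=e_0$. Then $\|A^i\|\le M_i$, and the gain is finite. The readout $x\mapsto\sum_n\kappa_nx_n$ is bounded because $\sum_n|\kappa_n|^2/w_n\le\|\kappa\|_1$. Each state of a solution for the zero input lies in the range of every power of $S$ and hence vanishes. Thus, this system realizes $H$.

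Conversely, consider a realization with $\|A^n\|\le CM_n$. For $j\le N$, we have $|\kappa_N|\le CM_{N-j}\|A^jb\|\|c\|$. By (3),
$$|\kappa_N|^2\sum_{m\le N}M_m^{-2}\le C^2\|c\|^2\sum_j\|A^jb\|^2\le C^2\operatorname{cost}(\Sigma)^2 .$$
If $\sum_mM_m^{-2}$ diverges, choose $N_1<N_2<\dots$ with $\sum_{m\le N_l}M_m^{-2}\ge8^l$. Then $\kappa=\sum_l2^{-l}e_{N_l}$ violates every bound of this form. ∎

### The separating examples

**Proof of Proposition 9.** (i) At least $r_k/2$ echoes of $\kappa^k$ have lag at least $r_kd_k/2$. They lie in blocks $I_l$ with $2^l\ge r_kd_k/4$. The contribution of these blocks to $\|\kappa\|_{\mathcal B}$ is at least
$$\Big(\frac{r_kd_k}4\Big)^{1/2}\Big(\frac{r_k}2\Big)^{1/2}\frac{a_k}{r_k\sqrt{d_k}}=\frac{a_k}{\sqrt8}.$$
Since $d_{k+1}=4r_kd_k$, no block meets the supports of two different $\kappa^k$.

For (ii) and (iii), split $a$ into finitely supported pieces whose $\ell^2$-norms add up to at most $2\|a\|_2$. By Lemma A.1, we may thus assume that $k$ ranges over $1,\dots,K$. The state operators below are nilpotent matrices, so the ESP holds.

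(ii) The construction is modeled on Foguel's operator [8]. It uses one forward delay line for each $k$, and all of them write into one backward delay line. Let
$$\mathcal X=\Big(\bigoplus_k\mathbb C^{r_kd_k}\Big)\oplus\mathbb C^{d_K},\qquad\tau_k(x)=r_k^{-1/2}\sum_{m=1}^{r_k}\epsilon_{k,m}x_{(m-1)d_k},$$
$$A\big((x^k)_k,y\big)=\Big((Sx^k)_k,\ By+\sum_k\tau_k(x^k)e_{d_k-1}\Big).$$
Take $b=((\alpha_ke_0)_k,0)$ with $\alpha_k=a_k/\sqrt{r_kd_k}$, and $c=(0,e_0)$. By induction,
$$A^n\big((x^k)_k,y\big)=\Big((S^nx^k)_k,\ B^ny+\sum_kC_{k,n}x^k\Big),$$
where
$$C_{k,n}x=\sum_{\max(0,n-d_k)\le i<n}\tau_k(S^ix)\,e_{d_k-n+i}.$$
Reading off the coordinate $0$ shows that the impulse response is (2).

We next bound the powers of $A$. The functional $\tau_k\circ S^i$ has norm at most one and involves only coordinates congruent to $-i$ modulo $d_k$. The sum defining $C_{k,n}$ runs over at most $d_k$ consecutive values of $i$. Hence, $\|C_{k,n}\|\le1$. For fixed $n$, there are three cases.

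- If $n>r_kd_k$, then $C_{k,n}=0$.
- If $n\le d_k/2$, then the range of $C_{k,n}$ is supported in $[d_k/2,d_k)$. These intervals are pairwise disjoint.
- The remaining case $d_k/2<n\le r_kd_k$ occurs for at most one $k$.

Thus, $\|\sum_kC_{k,n}x^k\|^2\le2\sum_k\|x^k\|^2$, and $\|A^n\|\le1+\sqrt2<3$.

Finally, let $\|u\|_\infty\le1$. The component of $\Phi u$ in the $k$-th forward line has norm at most $a_k$. Its component in the backward line is bounded coordinatewise by $\sum_ka_k\chi_k$, where $\chi_k=d_k^{-1/2}1_{[0,d_k)}$. Since $\langle\chi_k,\chi_l\rangle\le2^{-|k-l|}$, that component has squared norm at most $3\|a\|_2^2$. The cost is therefore at most $2\|a\|_2$.

(iii) On $\mathbb C^{r_Kd_K+1}$, take $A=B$, $b=\kappa$, and $c=e_0$. For $\|u\|_\infty\le1$, we have $\Phi u=\sum_ky^k$ with $y^k_i=\sum_j\kappa^k_{i+j}u_j$. The vector $y^k$ involves at most $2r_kd_k$ entries of $u$ and has at most $2r_kd_k$ non-zero entries. Parseval's identity and the assumption on the signs give
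$$\|y^k\|_2\le\frac{a_k\sqrt{2r_k}}{r_k\sqrt{d_k}}\sqrt{2r_kd_k}=2a_k .$$
Also, $\|y^l\|_\infty\le\|\kappa^l\|_1=a_l/\sqrt{d_l}$. For $k<l$, we have $d_l\ge4^{l-k}r_kd_k$ and hence
$$|\langle y^k,y^l\rangle|\le\sqrt{2r_kd_k}\,\|y^k\|_2\|y^l\|_\infty\le2\sqrt2\cdot2^{k-l}a_ka_l .$$
Summing over $k$ and $l$ yields $\|\Phi u\|\lesssim\|a\|_2$.

(iv) Consider a non-expansive realization. We construct test vectors for Lemma A.3 that detect all the $\kappa^k$ at once.

Let $f_k(\zeta)=r_k^{-1}\sum_{0\le s<r_k/2}\zeta^s$. On the unit circle, $|f_k|\le1/2$, and the mean of $|f_k|^2$ is $1/(2r_k)$. By the Fejér–Riesz theorem, there is a polynomial $h_k$ of degree less than $r_k/2$ with $|h_k|^2=1-|f_k|^2$ on the circle, without zeros in the closed disc, and with $h_k(0)>0$. The mean value property and the bound $\log(1-x)\ge-2x$ on $[0,1/4]$ give $\log h_k(0)\ge-1/(2r_k)$. Define
$$q_k(\zeta)=\prod_{l<k}h_l(\zeta^{d_l}),\qquad\psi_k(\zeta)=q_k(\zeta)f_k(\zeta^{d_k}).$$
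Then $q_k(0)\ge e^{-1/2}$, $\deg q_k<d_k$, and $\deg\psi_k<r_kd_k/2$. On the circle, $|\psi_k|^2=|q_k|^2-|q_{k+1}|^2$, so that $\sum_k|\psi_k|^2\le1$.

Fix $K$ and set
$$y_{k,i}=d_k^{-1/2}\big(A^i\psi_k(A)\big)^*c,\qquad k\le K,\quad0\le i<d_k .$$
By Sz.-Nagy's dilation theorem [22], there is a unitary $U$ on a larger Hilbert space whose powers compress to the powers of $A$. Let $\nu$ be the spectral measure of $U$ at $c$, which has mass $\|c\|^2$. Then $\|\varphi(A)^*c\|^2\le\int|\varphi|^2d\nu$ for every polynomial $\varphi$. Hence,
$$\sum_{k,i}\|y_{k,i}\|^2\le\int\sum_k|\psi_k|^2\,d\nu\le\|c\|^2 .$$

Let $2\le m\le r_k/2+1$. The sum defining $(\Gamma\psi_k)_{md_k}$ involves only lags in $[d_k,d_{k+1})$, where $\kappa$ is supported on the multiples of $d_k$. Since $\deg q_k<d_k$, the coefficient of $\zeta^{sd_k}$ in $\psi_k$ equals $q_k(0)/r_k$ for $0\le s<r_k/2$. As $m+s\le r_k$, we obtain
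$$(\Gamma\psi_k)_{md_k}=\frac{q_k(0)\,a_k}{2r_k\sqrt{d_k}} .$$

The sets $J_k=\{j:d_k<j\le(r_k/2+1)d_k\}$ are pairwise disjoint and have $r_kd_k/2$ elements. For each $j\in J_k$, there is some $0\le i<d_k$ such that $j+i=md_k$ with $m$ as above. For this $i$, equation (7) gives
$$\langle A^jb,y_{k,i}\rangle=\frac{q_k(0)\,a_k}{2r_kd_k}.$$
Lemma A.3 now yields $\frac14\sum_{k\le K}q_k(0)a_k\lesssim g\|c\|$. Since $K$ was arbitrary, the claim follows. ∎

**Proof of Theorem 6.(iv).** Every $H$ has a realization by Proposition 8 with $M_n=1+n$. The summable sequence $\kappa=\sum_k2^{-k}e_{4^k}$ has $\|\kappa\|_{\mathcal D}=\infty$, so its functional has no power-bounded realization. For the other two claims, take $r_k=2^k$ and $a_k=1/k$ in (2). With all signs $+1$, apply Proposition 9.(ii) and (iv). With the Rudin–Shapiro signs, apply Proposition 9.(i) and (iii) together with Theorem 6.(i). ∎

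**Proof of Theorem 7.** (i) Only $O(\log N)$ of the numbers $\beta_k$ are non-zero. Hence, $\|\kappa\|_{\mathcal B}\lesssim\sqrt{\log N}\,\|\kappa\|_{\mathcal D}$, and the claim follows from Theorem 6.(i) and (iii).

(ii) In (2), take $r_k=a_k=1$ for $k\le K=1+\lfloor\log_4N\rfloor$. The functional has memory $4^{K-1}\le N$. Proposition 9 and Theorem 6.(i) give $\mathsf c_{\rm diag}(H)\gtrsim K$ and $\mathsf c_1(H)\lesssim\sqrt K$.

(iii) Let $K\ge2$ be the largest power of two with $K(4K)^{K-1}\le N$. Then $K\gtrsim\log N/\log\log N$. In (2), take $r_k=K$ and $a_k=1$ for $k\le K$, with all signs $+1$. The functional has memory $N$, and Proposition 9 gives $\mathsf c_1(H)\gtrsim K$ and $\mathsf c_3(H)\lesssim\sqrt K$. ∎

## Appendix B. Technical details for Section IV

**Proof of Proposition 10.** For $\xi\in(-1,1)^n$, let $\Psi_n(\xi)$ be the value of $\Psi$ at the input with $z_{-j}=\xi_j$ for $0\le j<n$ and zero otherwise. By Rademacher's theorem for Hilbert-valued Lipschitz maps [2], $\Psi_n$ is differentiable almost everywhere. For $u\in\mathbb R^n$, let
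$$G_n(u)=\mathbb E\|D\Psi_n(\xi)u\|^2,$$
where $\xi$ is uniformly distributed. The Lipschitz bounds on $\Psi$ and $h$ give
$$G_n(u)\le g^2\|u\|_\infty^2,\qquad\Big|\sum_j\kappa_ju_j\Big|^2\le L^2G_n(u).$$
For fixed $v\in(-1,1)^i$, the map $\xi\mapsto\Psi_{n+i}(v,\xi)$ is $\Psi_n$ followed by an $M$-Lipschitz map. Hence, $G_{n+i}(S^iu)\le M^2G_n(u)$.

For a finitely supported real sequence $u$, let $G(u)$ be a fixed Banach limit of $G_n(u)$ as $n\to\infty$. Then $G$ is a non-negative quadratic form. It satisfies the two displayed bounds, and $G(S^iu)\le M^2G(u)$ by shift-invariance of the Banach limit.

Extend $G$ to complex sequences by $G(u)=G(\operatorname{Re}u)+G(\operatorname{Im}u)$, divide out its null space, and complete. On the resulting Hilbert space, take $A=S$, $b=e_0$, and the readout $u\mapsto\sum_j\kappa_ju_j$. This system has impulse response $\kappa$, satisfies $\sup_n\|A^n\|\le M$, and has cost at most $\sqrt2gL$. The first claim follows from the proof of Theorem 6.(iii), and the second from Lemma A.2. ∎
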